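# Mixing Beats Sampling: The Communication Complexity of Distributed Euclidean $k$-Means in $r$ Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many bits are needed to solve Euclidean $k$-means in $r$ rounds, when $d$-dimensional data is split arbitrarily among $m$ machines. The machines share random coins and report to a coordinator, whose broadcasts are charged once. For every fixed approximation factor above $1$, the answer is

$$kd+km^{1/r}+\min\left\{k(md)^{1/r},\ (kmd)^{r/(2r-1)}\right\},$$

up to factors polynomial in $r$ and in the logarithms of the parameters. The lower bound applies to arbitrary protocols, provided that inputs may have $mk$ points with integer coordinates of size $\mathrm{poly}(k)$. Under the same conditions, protocols whose centers are averages of forwarded data points have complexity $kd+k(md)^{1/r}$. This can be larger by a factor of $d^{1/r}$, so the sampling approach behind `k-means||` and `SOCCER` is not optimal in general. Our algorithm sends random signed sums of points. It exploits the fact that a machine can learn how much of its data is important at a lower cost than learning which points are important.

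## 1 Introduction

A distributed clustering algorithm pays for every synchronization and for every bit it transmits, and either cost can be lowered by raising the other. In a single round, each of $m$ machines can send a summary of its own data, for about $mkd$ bits in total. With a logarithmic number of rounds, the factor $m$ multiplying $kd$ disappears (Chen et al., 2016). Hess, Visbord and Sabato (2022) argued that the important case lies in between, at a handful of rounds. Their algorithm `SOCCER` uploads about $kn^{1/r}$ of the $n$ data points in $r$ rounds, and its approximation factor grows linearly with $r$. This raises the question of what the best $r$-round algorithm can achieve.

`SOCCER` shares a design with `k-means||` (Bahmani et al., 2012) and with the algorithm of Ene et al. (2011). The machines use feedback from the coordinator to choose some of their points, and the coordinator clusters the points it receives. When rounds are few, a machine cannot tell which of its points are already well represented on other machines. It therefore sends many redundant points, and each costs $d$ numbers.

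We show that much of this cost can be avoided, and determine how much. Suppose for illustration that the data occupies only $k$ distinct locations. Short fingerprints tell the coordinator which points coincide. It then faces a linear system with $k$ unknown vectors, and a machine needs to supply roughly one equation for each location that only it holds. To supply random equations, the machine does not need to identify these locations. An upper bound on their number is enough.

That number can be estimated to within about $s$ by examining a random $1/s$ fraction of space. The examination becomes cheaper as $s$ grows, while the slack costs $mds$ bits in unnecessary equations. Balancing the two gives the exponent $r/(2r-1)$.

**Our contribution.** We turn this idea into an algorithm for arbitrary Euclidean data with bounded integer coordinates, where points need not coincide and clusters need not be separated. The algorithm, `SESAME` (Share Estimation, SAmpling, Mixing, Extraction), returns at most $k$ centers and loses only a factor $1+\epsilon$ relative to a centralized black box (Theorem 4.1). We prove a lower bound for all protocols that matches it in $k$, $m$ and $d$ simultaneously, up to logarithmic and $\mathrm{poly}(r)$ factors (Theorem 7.1). We also determine the complexity of protocols that forward points, which gives a polynomial separation (Theorem 7.2). The proofs are in the appendix.

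## 2 Related work

Ene et al. (2011) and Hess et al. (2022) alternate between sampling and removing points. Both methods work in general metric spaces, and `SOCCER` also stops early on favorable data. Our results concern the Euclidean worst case. Rozhoň (2020) gave a sharp analysis of the number of rounds of `k-means||`, with a lower bound that is specific to that algorithm.

Balcan et al. (2013) construct a distributed coreset with communication that includes an $mkd$ term. Chen et al. (2016) obtain a constant approximation on a blackboard with $\tilde O(m+kd)$ bits and logarithmically many sampling rounds. Cohen-Addad et al. (2026) obtain $(1+\epsilon)$-coresets. For fixed $\epsilon$, they use $\tilde O(mk+kd)$ bits over private channels, or $\tilde O(m+kd)$ bits on a blackboard with a growing number of rounds. They also optimize the dependence on $\epsilon$ and on logarithms, which we do not. These works do not give the complexity for a prescribed number of rounds.

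The closest lower bound is due to Braverman and Oshman (2017). They showed that $m$-party set disjointness on a universe of size $k$ needs $\tilde\Omega(km^{1/r})$ bits in $r$ rounds. Our term $km^{1/r}$ is essentially their bound, and our proof follows their strategy of geometrically decreasing densities and a round-by-round information argument. To obtain the dependence on $d$, we additionally show that a machine cannot tell whether it is the only holder of a point, and apply this to bundles of points.

Coding correlated sources separately goes back to Slepian and Wolf (1973). In numerical linear algebra, Srinivasa et al. (2020) and Ghadiri et al. (2024) choose the size of each machine's sketch according to the importance of its block of rows. Ghadiri et al. estimate this importance by repeated doubling. Our shares play the same role, but they must be estimated within the round budget, before any clustering is known.

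We also use several standard ideas. These are the radii of Mettu and Plaxton (2003), importance sampling (Feldman and Langberg, 2011), subsampled random grids (Indyk, 2004; Braverman et al., 2017), leave-one-out sampling bounds (Gärtner and Welzl, 2001; Cohen et al., 2015), CountSketch (Charikar et al., 2002), and refinement with fresh sketches (Pilanci and Wainwright, 2016).

## 3 Setting and notation

Write $[l]=\{1,\dots,l\}$. The dataset $X$ is a multiset of at most $n$ points of $[\Delta]^d$, and machine $j\in[m]$ holds the part $X_j$. Copies of a point count as different elements. For a set $S$ with weights $w$, equal to $1$ by default, let

$$\mathsf{cost}(S,T)=\sum_{x\in S}w(x)\,\mathrm{dist}(x,T)^2.$$

Let $\mathsf{opt}$ be the minimum of $\mathsf{cost}(X,T)$ over $T\subset\mathbb R^d$ with $|T|\le k$. Since coordinates are integers, either $\mathsf{opt}=0$ or $\mathsf{opt}\ge1/2$. The coordinator has a $\beta$-approximation algorithm $\mathcal A$ for weighted Euclidean $k$-means. If running time is disregarded, one can take $\beta=1$.

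All parties know the parameters and have access to public and private coins. In each of $r$ rounds, the machines simultaneously send bit strings, possibly empty, to the coordinator. Between rounds the coordinator broadcasts a string. After round $r$ it outputs at most $k$ centers.

The *communication* of a protocol is the expected total length of all strings, maximized over inputs. As in Hess et al. (2022), a broadcast is charged once. Requiring every machine to speak in every round would add $mr$ to our bounds.

A *forwarding protocol* may send arbitrary bits, together with marked copies of the sender's own data points, each costing at least $d$ bits. Its output centers must lie in the convex hull of the forwarded points. This class includes `SOCCER`, the algorithm of Ene et al., `k-means||` seeding, and methods that send and cluster a coreset made of data points.

Let $L=\ln(2nmkd\Delta/\epsilon)$. In our results, $\tilde O$ hides factors polynomial in $r$, $L$ and $1/\epsilon$, and $\tilde\Omega$ hides factors polynomial in $r$ and $\log(2m)$. Define

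$$H=(kmd)^{r/(2r-1)},\qquad G=kd+k(md)^{1/r},$$

$$F=kd+km^{1/r}+\min\{k(md)^{1/r},H\}.$$

Both $F$ and $G$ are $\Theta(kd)$ once $r\ge\log_2(md)$, so only logarithmically many values of $r$ are of interest. Since $H^{2-1/r}=kmd$,

$$k(md)^{1/r}=H\cdot\big(H/(md)\big)^{1-1/r}.\tag{1}$$

Thus the minimum in $F$ is attained by its first term if $H\le md$, and by its second term otherwise.

## 4 The guarantees of `SESAME`

**Theorem 4.1.** *Let $r\ge1$ and $\epsilon\in(0,1)$. For every dataset of at most $n$ points in $[\Delta]^d$ and every partition among $m$ machines, `SESAME` runs for $r$ rounds and satisfies the following.*

- *With probability at least $0.9$, its output $T$ has $\mathsf{cost}(X,T)\le(1+\epsilon)\beta\cdot\mathsf{opt}$.*
- *Its communication is $\tilde O(F)$.*
- *Each broadcast has $\tilde O(k)$ bits.*
- *It makes one call to $\mathcal A$ and a polynomial number of other arithmetic operations.*

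*Its forwarding mode, which can be run for any parameters, is a forwarding protocol with the same guarantees and communication $\tilde O(G)$.*

For comparison, the guarantee of `SOCCER` amounts to $\tilde O(kd\,n^{1/r})$ bits, $\tilde O(rk)$ centers and an $O(r\beta)$ approximation.

Section 7 shows that $F$ and $G$ are both optimal. The table gives two examples for $r=2$, ignoring logarithmic factors.

| Parameters | Best forwarding protocol | Best protocol |
|---|---|---|
| $k=m=d^2$ | $d^{7/2}$ | $d^{10/3}$ |
| $m=d^2$, $k\ge d^3$ | $kd^{3/2}$ | $kd$ |

In the first row, the complexity is determined by $H$ alone. In the second, two rounds suffice to communicate essentially no more than the size of the answer. For any $r\ge2$, taking $m=d^r$ and $k$ large gives $G/F=\Theta(d^{1/r})$.

## 5 The `SESAME` algorithm

From here on, $\epsilon$ is smaller than a suitable absolute constant, and $C$ is a sufficiently large absolute constant. We prove a factor of $(1+O(\epsilon))\beta$ and rescale $\epsilon$ at the end.

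**Fingerprints.** Let $f(x)=Mx/\sqrt D$, where $M$ is a public $D\times d$ matrix of random signs and $D=O(\epsilon^{-2}L)$. The *fingerprint* $f(x)$ takes $\tilde O(1)$ bits. By Achlioptas (2003), with probability at least $0.99$,

$$(1-\epsilon)\|x-y\|^2\le\|f(x)-f(y)\|^2\le(1+\epsilon)\|x-y\|^2\quad\text{for all }x,y\in X.\tag{2}$$

**The filter.** This subroutine has parameters $K$ and $q\ge1$ and takes $r-1$ rounds. Machine $j$ holds a set $S_j$ of items, each with a key. For a set $S$ of items with at most $K$ distinct keys, let $\Phi(S)$ consist of the items whose key occurs exactly once in $S$. If $S$ has more than $K$ distinct keys, let $\Phi(S)=\emptyset$.

Machine $j$ starts with $S_j^0=\Phi(S_j)$. In round $i$, each machine is selected independently with probability

$$a_i=\min\{q^i/m,\ 1/(2r)\}.$$

Each selected machine sends the keys of $S_j^{i-1}$. Let $U_i$ be the set of all items sent. The coordinator broadcasts the distinct keys of $U_i$ and marks the repeated ones, or announces that there are more than $K$. Each machine then computes

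$$S_j^i=S_j^{i-1}\cap\Phi(S_j^{i-1}\cup U_i).$$

**Trials.** A *rate* is a power of two in $[1/(2n),1/2]$. A *side* is a power of two in $[1/(8\sqrt{nkD}),\Delta\sqrt{nd}]$. Put $K_0=136D^3k$.

A *trial* $(p,\ell,s,q)$ has a rate $p$, a side $\ell$, and real parameters $s\in[1,k]$ and $q\ge1$. Public coins choose a uniformly shifted grid of side $\ell$ in $\mathbb R^D$, and *keep* each cell independently with probability $1/s$. Each data point becomes *active* independently with probability $p$. The items are the active points whose fingerprints lie in kept cells, and an item's key is its cell. The trial runs the filter with parameters $q$ and $K=\lceil10K_0/s\rceil+1$.

A trial *flags* $x\in X_j$ if machine $j$ is never selected, and $x$ would belong to $S_j^{r-1}$ if it were active and all other coins were unchanged. Machine $j$ can determine this, because the broadcasts do not depend on the items of a machine that is never selected.

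**Algorithm 1: `SESAME`**

1. If $H\le md$, use the *forwarding mode*, with $q_1=(md)^{1/r}$. Otherwise use the *mixing mode*, with $q_1=m^{1/r}$, $q_2=H^{1/r}$ and $s=H/(md)$. In this case $1<s\le k$.
2. *Rounds $1,\dots,r-1$.* For every rate and side, run $\lceil CL\rceil$ *point trials* $(p,\ell,1,q_1)$. In the mixing mode, also run $\lceil CL\rceil$ *share trials* $(p,\ell,s,q_2)$. All trials are independent and run in parallel.
3. For $x\in X_j$, machine $j$ lets $\hat\tau(x)$ be the sum of $2p$ over the point trials that flag $x$. In the mixing mode, it lets $\hat\sigma_j$ be the sum of $110s(1+|S_j^{r-1}|)$ over the share trials.
4. Put $A=C\epsilon^{-6}L^2$. Let $\alpha(x)$ be $\min\{1,A\hat\tau(x)\}$, rounded up to a power of $4$ if it is nonzero. Each $x\in X_j$ enters $Y_j$ independently with probability $\alpha(x)$, with weight $w(x)=1/\alpha(x)$. Let $Y=\bigcup_jY_j$.
5. *Round $r$, forwarding mode.* The machines send $Y$ and its weights. The coordinator runs $\mathcal A$ on $Y$ and outputs the weighted means of the resulting clusters.
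6. *Round $r$, mixing mode.* Machine $j$ sends the fingerprints and weights of $Y_j$. It also sends $I+1$ independent sketches of $Y_j$, where $I=\lceil\log_2(10^4knd\Delta^2/\epsilon)\rceil$. The coordinator extracts the centers as described below.

**Sketches.** Machine $j$ has its own $\eta_j=\lceil(2\hat\sigma_j+1)/\epsilon\rceil$ buckets. In one sketch, each $y\in Y_j$ gets an independent uniform bucket $b(y)$ and an independent uniform sign $\xi(y)$. The machine sends these choices and, for each bucket $b$, the integer vector

$$\sum_{y:\,b(y)=b}\xi(y)\sqrt{w(y)}\,y.$$

For nonempty $N\subseteq Y$, let $w(N)$ be its weight and $\mu(N)$ its weighted mean. Suppose that the coordinator has a guess $g(y)\in\mathbb R^d$ for each $y\in Y$. From one sketch per machine, it can compute

$$\tilde y=g(y)+\frac{\xi(y)}{\sqrt{w(y)}}\sum_{z:\,b(z)=b(y)}\xi(z)\sqrt{w(z)}\,\big(z-g(z)\big),\qquad
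\tilde\mu(N)=\frac1{w(N)}\sum_{y\in N}w(y)\tilde y.\tag{3}$$

**Extraction.** The coordinator runs $\mathcal A$ on the weighted fingerprints. This partitions $Y$ into at most $k$ nonempty clusters $Q_1,Q_2,\dots$. Let $V'$ be the cost of these fingerprint clusters around their means, and put $\Lambda=288V'/k$. For $y\in Y$, define the neighborhood

$$N(y)=\{z\in Y:\|f(z)-f(y)\|^2\le\Lambda t\},$$

where $t\le1$ is the least power of two for which this set has weight at least $1/(8t)$.

Start from the guesses $g_0(y)=0$. For $i=0,\dots,I-1$, apply (3) with $g_i$ and a fresh sketch, and set $g_{i+1}(y)=\tilde\mu(N(y))$. Finally, use $g_I$ and the last sketch to compute $\tilde\mu(Q_1),\tilde\mu(Q_2),\dots$. If $V'=0$, round these vectors to integer points. Output their projections onto $[1,\Delta]^d$.

## 6 Main lemmas

The analysis uses two quantities that no party knows. Put $\lambda=\mathsf{opt}/k$ and $\mathrm{Ball}(x,\rho)=\{y\in X:\|x-y\|\le\rho\}$. The *importance* $\tau(x)$ of a point is the least power of two $t\le1$ such that

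$$|\mathrm{Ball}(x,\sqrt{\lambda t})|\ge1/t.$$

Thus $1/n\le\tau(x)\le1$. Write $\rho_x=\sqrt{\lambda\tau(x)}$. The *share* of machine $j$ is $\sigma_j=\sum_{x\in X_j}\tau(x)$.

The first lemma gives upper estimates of both quantities. The share estimates can have a much smaller sum than the importance estimates.

**Lemma 6.1.** *A trial $(p,\ell,s,q)$ uses $\tilde O(qk/s)$ bits in expectation, and*

$$\mathbb E\sum_x\hat\tau(x)=\tilde O\big(k+km/q_1^{r-1}\big),\qquad
\mathbb E\sum_j\hat\sigma_j=\tilde O\big(ms+k+km/q_2^{r-1}\big).$$

*If (2) holds, then with probability at least $0.99$ we have $\hat\tau(x)\ge\tau(x)$ for all $x$ and $\hat\sigma_j\ge\sigma_j$ for all $j$. The statements about $\hat\sigma_j$ refer to the mixing mode.*

The second lemma collects the properties of the sample.

**Lemma 6.2.** *Suppose that $\alpha(x)\ge\min\{1,A\tau(x)\}$ for all $x$. With probability at least $0.99$:*

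1. *$\mathsf{cost}(Y,T)=(1\pm O(\epsilon))\,\mathsf{cost}(X,T)$ for all $T\subset[1,\Delta]^d$ with $1\le|T|\le k$;*
2. *$w(Y\cap\mathrm{Ball}(x,6\rho_x))\ge1/(8\tau(x))$ for all $x\in X$;*
3. *$\sum_{y\in Y_j}w(y)\tau(y)\le2\sigma_j+1$ for all $j$.*

The third lemma shows that sketches sized by the shares suffice, even when they have far fewer buckets than $Y$ has points.

**Lemma 6.3.** *In the mixing mode, suppose that (2) holds, that $\hat\sigma_j\ge\sigma_j$ for all $j$, and that $Y$ has the three properties of Lemma 6.2. With probability at least $0.99$ over the sketches, the output $T$ satisfies $\mathsf{cost}(X,T)\le(1+O(\epsilon))\beta\cdot\mathsf{opt}$.*

These lemmas are proved in Appendices A.1–A.3, and Theorem 4.1 is derived in Appendix A.4.

## 7 Lower bounds: Why `SESAME` is optimal and sampling is not

**Theorem 7.1.** *Let $n\ge mk$ and $\Delta\ge2^{12}k^4$. Any $r$-round protocol that achieves a finite approximation factor with probability at least $2/3$ on every input has communication $\tilde\Omega(F)$.*

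**Theorem 7.2.** *Under the same assumptions, a forwarding protocol has communication $\tilde\Omega(G)$.*

In the hard instances, $k$ locations are grouped into bundles of size $s$, and different bundles are held by very different numbers of machines. After $r-1$ cheap rounds, a typical holder of one of the rarest bundles cannot rule out being its only holder. It must then send about $sd$ bits.

The following lemma makes this precise. In a *one-bit protocol*, player $j\in[m]$ holds a bit $u_j$ and private coins. There are $r$ simultaneous rounds, and all messages are public. Let $P_\omega$ denote the execution in which the bits are independent with *odds* $\omega$, meaning that $\mathbb P[u_j=1]=\omega/(1+\omega)$. Information is measured in nats.

**Lemma 7.3.** *Let $q\ge4$ and $\omega_i=q^{1-i}$. Let $\mathcal I_i$ be the mutual information between the bits and the transcript under $P_{\omega_i}$. Put $\mathcal I=\sum_{i=1}^r\mathcal I_i$ and $\delta=(r^2\mathcal I/q)^{1/3}$.*

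1. *The transcripts under $P_{\omega_{r+1}}$ and $P_0$ have total variation distance at most $16\delta$.*
2. *Suppose that $m\omega_r\ge2$. For each $j$, compare $P_{\omega_r}$ conditioned on $u_j=1$ with the execution in which $u_j$ is the only nonzero bit. The total variation distance between their first $r-1$ rounds, averaged over $j$, is at most $8\sqrt\delta$.*

The lemma is proved in Appendix A.5, and the two theorems in Appendix A.6.

## 8 Conclusion

We determined the $r$-round communication complexity of Euclidean $k$-means in terms of $k$, $m$ and $d$, with broadcasts and shared randomness, up to logarithmic and $\mathrm{poly}(r)$ factors. In part of the parameter range, no protocol that averages forwarded points attains it. The hidden factors in `SESAME` are large, and we have not evaluated it empirically. The optimal dependence on $\epsilon$ is left open, as is a matching lower bound when $n<mk$.

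## A Appendix

### A.1 Proof of Lemma 6.1

We first analyze the filter and the grid separately.

**Lemma A.1.** *In the filter, the machines send at most $rqK$ keys in expectation, and*

$$\mathbb E\sum_j|S_j^{r-1}|\le K(2r+m/q^{r-1}).$$

*If $\bigcup_jS_j$ has at most $K$ distinct keys, then every item whose key is unique in $\bigcup_jS_j$ survives to the end.*

*Proof.* Such an item belongs to $\Phi(S)$ for every subset $S$ that contains it. This gives the last claim.

Condition on the sets $S_j^{i-1}$, and let $J$ be the set of machines selected in round $i$. For $j\in J$, put

$$\phi_j(J)=\Big|S_j^{i-1}\cap\Phi\Big(\bigcup_{l\in J}S_l^{i-1}\Big)\Big|.$$

Then $\sum_{j\in J}\phi_j(J)\le K$, and $|S_j^i|=\phi_j(J\cup\{j\})$ for every $j$. The set $J\cup\{j\}$ is independent of the event $j\in J$. Therefore

$$\mathbb E\sum_j|S_j^i|=\frac1{a_i}\,\mathbb E\sum_{j\in J}\phi_j(J)\le\frac K{a_i}.$$

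The bound $K/a_i$ also holds for $i=0$ if we set $a_0=1/m$. Taking $i=r-1$ bounds the number of survivors. The expected number of keys sent in round $i$ is at most $a_iK/a_{i-1}\le qK$. ∎

For a rate $p$, let $X^{(p)}=\{x\in X:\tau(x)=2p\}$. These classes partition $X$.

**Lemma A.2.** *Assume (2). For every rate $p$ there is a side $\ell(p)$ with two properties. For every shift of the grid, a cell containing a point of $X^{(p)}$ contains fewer than $1/p$ data points. The expected number of cells containing active points is at most $K_0$.*

*Proof.* If $\lambda>0$, choose the side with $\sqrt{\lambda p}/4<\ell\sqrt D\le\sqrt{\lambda p}/2$. It exists because $1/(2k)\le\lambda\le nd\Delta^2$. If $\lambda=0$, choose the smallest side.

By (2), two data points in one cell are at distance at most $2\ell\sqrt D$. If $\lambda>0$, this is at most $\sqrt{\lambda p}$. If $\lambda=0$, it is less than $1$, so the points coincide. For $x\in X^{(p)}$, the minimality of $\tau(x)$ gives $|\mathrm{Ball}(x,\sqrt{\lambda p})|<1/p$. This proves the first property.

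There is a set $T\subseteq X$ of at most $k$ centers with cost at most $2\,\mathsf{opt}$. Indeed, replacing the mean of each optimal cluster by a uniformly random member doubles the cost in expectation.

The points within distance $\ell/(2D)$ of a center $c\in T$ have fingerprints in a cube of side $2\ell/D$ around $f(c)$. In expectation this cube meets $(1+2/D)^D<8$ cells. If $\lambda=0$, there are no other points. If $\lambda>0$, the number of other points is at most

$$8D^2\,\mathsf{opt}/\ell^2\le128D^3k/p,$$

and each is active with probability $p$. The expected number of cells with active points is thus at most $8k+128D^3k\le K_0$. ∎

*Proof of Lemma 6.1.* A key has $\tilde O(1)$ bits, $K=\tilde O(k/s)$, and there are $O(L^3)$ trials. Hence Lemma A.1 gives the cost of a trial and the bound on $\mathbb E\sum_j\hat\sigma_j$.

Whether a trial flags $x\in X_j$ is independent of whether $x$ is active. If both happen, then $x\in S_j^{r-1}$. Therefore

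$$p\cdot\mathbb P[x\text{ is flagged}]\le\mathbb P[x\in S_j^{r-1}].$$

Summing over points and trials and applying Lemma A.1 bounds $\mathbb E\sum_x\hat\tau(x)$. So far we have not used (2).

Now assume (2). Fix $x\in X^{(p)}$ and a point trial with rate $p$ and side $\ell(p)$. With probability at least $(1-p)^{1/p-1}\ge1/e$, no other point in the cell of $x$ is active. With probability at least $0.9$, the active points occupy at most $10K_0$ cells. Independently of these two events, the machine of $x$ is never selected with probability at least $1/2$.

When all three events hold, Lemma A.1 shows that $x$ is flagged, and so $\hat\tau(x)\ge2p=\tau(x)$. This has probability at least $(1/e-0.1)/2>1/8$.

Next, fix a machine $j$ and a rate $p$, and let $n_{j,p}=|X_j\cap X^{(p)}|$. This class contributes $2pn_{j,p}$ to $\sigma_j$. We claim that a share trial with rate $p$ and side $\ell(p)$ satisfies

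$$2pn_{j,p}\le110s(1+|S_j^{r-1}|)\tag{4}$$

with probability at least $0.7$. If $pn_{j,p}\le20es$, then (4) always holds.

Otherwise, let $Z$ count the kept cells that have exactly one active point, with that point in $X_j\cap X^{(p)}$. Given the shift, $Z$ is a sum of independent indicators, one per cell. Its mean is at least $pn_{j,p}/(es)>20$. Chebyshev's inequality gives $Z\ge pn_{j,p}/(2es)$ with probability at least $0.8$.

The expected number of distinct keys is at most $K_0/s$. So with probability at least $0.9$ there are at most $K$ keys, and then $|S_j^{r-1}|\ge Z$ by Lemma A.1. This proves the claim.

With $\lceil CL\rceil$ repetitions and a union bound, the following holds with probability at least $0.99$. Every point is flagged at its own rate, and every pair $(j,p)$ has a trial satisfying (4). Summing (4) over $p$ gives $\hat\sigma_j\ge\sigma_j$. ∎

### A.2 Proof of Lemma 6.2

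**Lemma A.3.** *$X$ can be partitioned into parts, each with a representative $c$, so that the part of $c$ contains its core $\mathrm{Ball}(c,\rho_c)$. Moreover, the representative $c(x)$ of each point $x$ satisfies*

$$\|x-c(x)\|\le4\rho_x,\qquad\tau(c(x))\le4\tau(x).$$

*If $\lambda>0$, then $\sum_x\tau(x)\le16k$.*

*Proof.* Scan the points in nondecreasing order of $\tau$. Make $x$ a representative unless an earlier representative lies within distance $4\rho_x$. The cores are then disjoint. Also, every $x$ has a representative $c'$ with $\tau(c')\le\tau(x)$ and $\|x-c'\|\le4\rho_x$.

Assign each point in a core to the representative of that core, and every other point to such a $c'$. Suppose that $x$ is in the core of $c$ and that $\tau(c)>4\tau(x)$. Then $c'$ was scanned before $c$, and $\|c-c'\|\le\rho_c+4\rho_x\le3\rho_c$. This contradicts the choice of $c$. Hence $\tau(c)\le4\tau(x)$ and $\|x-c\|\le\rho_c\le2\rho_x$.

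For the last claim, let $x$ lie in an optimal cluster $Q$, at distance $d_x$ from its center. Let $v_Q$ be the average of $d_y^2$ over $y\in Q$. By Markov's inequality, at least half of $Q$ lies within distance $d_x+\sqrt{2v_Q}$ of $x$. Therefore

$$\tau(x)\le2\left(\frac2{|Q|}+\frac{2d_x^2+4v_Q}\lambda\right).$$

The right side sums to at most $4k+12k$. ∎

*Proof of Lemma 6.2.* We use the following form of Bernstein's inequality. Suppose that $|a(x)|\le b\,\tau(x)$ for all $x$, and that $\sum_x|a(x)|\le U$. Then for $\zeta\in(0,1]$,

$$\mathbb P\left[\Big|\sum_{y\in Y}w(y)a(y)-\sum_{x\in X}a(x)\Big|>\zeta U\right]\le2\exp\left(-\frac{\zeta^2AU}{3b}\right).\tag{5}$$

Indeed, points with $\alpha(x)=1$ contribute no error. The other centered terms are bounded by $b/A$, and their total variance is at most $bU/A$.

Let $S$ be a part or a core. For $x\in S$, Lemma A.3 gives $|S|\ge1/\tau(c(x))\ge1/(4\tau(x))$. Apply (5) to the indicator of $S$, with $U=|S|$, $b=4|S|$ and $\zeta=\epsilon$. Except with probability $0.001$,

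$$w(Y\cap S)=(1\pm\epsilon)|S|\quad\text{for all parts and cores }S.\tag{6}$$

The core of $c(x)$ lies in $\mathrm{Ball}(x,6\rho_x)$, so property 2 follows.

For property 3, apply (5) with $a=\tau\cdot\mathbf 1_{X_j}$, $U=\sigma_j+1$ and $b=\zeta=1$. A union bound over $j$ gives failure probability at most $0.001$.

It remains to prove property 1. If $\lambda=0$, every point coincides with its representative, and (6) suffices. Assume that $\lambda>0$. By (5), except with probability $0.001$, we have $\sum_{y\in Y}w(y)\tau(y)\le32k$.

First fix $T$, and write $v(x)=\mathrm{dist}(c(x),T)$. By Lemma A.3,

$$|\mathrm{dist}(x,T)^2-v(x)^2|\le8\rho_xv(x)+16\rho_x^2\le\epsilon v(x)^2+32\lambda\tau(x)/\epsilon.$$

We can therefore write

$$\mathrm{dist}(x,T)^2=v(x)^2+e(x)+a(x),\qquad|e(x)|\le\epsilon v(x)^2,\quad|a(x)|\le32\lambda\tau(x)/\epsilon.$$

The function $v$ is constant on each part, and

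$$\sum_xv(x)^2\le2\,\mathsf{cost}(X,T)+512\,\mathsf{opt}.$$

By (6), the terms $v^2$ and $e$ contribute a sampling error of $O(\epsilon)\,\mathsf{cost}(X,T)$. For the term $a$, apply (5) with $b=32\lambda/\epsilon$, $U=16kb$ and $\zeta=\epsilon^2$. Its error is at most $512\epsilon\,\mathsf{opt}$, except with probability $2\exp(-5\epsilon^4Ak)$.

To handle all $T$ at once, we use the terminal embedding theorem of Narayanan and Nelson (2019). It gives a map $\varphi:\mathbb R^d\to\mathbb R^{D'}$, with $D'=O(\epsilon^{-2}\log(2n))$, such that

$$\|x-z\|\le\|\varphi(x)-\varphi(z)\|\le(1+\epsilon)\|x-z\|\quad\text{for all }x\in X,\ z\in\mathbb R^d.$$

The image of $[1,\Delta]^d$ lies in a ball of radius $2\Delta\sqrt d$. Take a net of this ball with mesh $\epsilon\sqrt{\lambda/n}$. Call two center sets equivalent if their images round to the same set of net points. There are $\exp(O(k\epsilon^{-2}L^2))$ equivalence classes. By the choice of $A$, except with probability $0.001$, the estimate above holds for one fixed member $\bar T$ of every class.

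If $T$ is equivalent to $\bar T$, then for all $x\in X$,

$$\mathrm{dist}(x,T)\le(1+\epsilon)\,\mathrm{dist}(x,\bar T)+2\epsilon\rho_x,$$

and the same holds with $T$ and $\bar T$ exchanged. The squared distances thus differ by $O(\epsilon)(\mathrm{dist}(x,\bar T)^2+\lambda\tau(x))$. Summed over $X$, or over $Y$ with weights, this is $O(\epsilon)\,\mathsf{cost}(X,\bar T)$. Property 1 follows. ∎

### A.3 Proof of Lemma 6.3

Fix everything except the sketches. In particular, the clusters $Q_l$ and the neighborhoods $N(y)$ are fixed. Let

$$V=\sum_l\sum_{y\in Q_l}w(y)\|y-\mu(Q_l)\|^2.$$

The cost of a cluster $Q$ around its mean equals $\frac1{2w(Q)}\sum_{y,z\in Q}w(y)w(z)\|y-z\|^2$. Hence, by (2), fingerprints preserve the cost of every partition of $Y$ within a factor $1\pm\epsilon$. Together with property 1 of Lemma 6.2, this gives

$$V'=(1\pm\epsilon)V,\qquad\mathsf{opt}/2\le V\le(1+O(\epsilon))\beta\cdot\mathsf{opt}.\tag{7}$$

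In particular $V'\ge\mathsf{opt}/4$, so $\Lambda\ge72\lambda$. By (2) and property 2, the value $t=\tau(y)$ satisfies the condition that defines $N(y)$. The chosen $t$ is therefore at most $\tau(y)$, and

$$\|y-\mu(N(y))\|^2\le2\Lambda\tau(y),\qquad\frac1{w(N(y))}\le8\tau(y).\tag{8}$$

By property 3 and the choice of $\eta_j$,

$$\frac1{\eta_j}\sum_{y\in Y_j}w(y)\tau(y)\le\epsilon\quad\text{for all }j.\tag{9}$$

We measure the quality of the guesses $g_i$ by the largest expected error per bucket,

$$E_i=\max_j\frac1{\eta_j}\sum_{y\in Y_j}w(y)\,\mathbb E\|y-g_i(y)\|^2.$$

Apply (3) with $g_i$ and a fresh sketch, and write $e_z=z-g_i(z)$. For any fixed nonempty $N\subseteq Y$,

$$w(N)\big(\tilde\mu(N)-\mu(N)\big)=\sum_{\{y,z\}:\ b(y)=b(z)}\xi(y)\xi(z)\sqrt{w(y)w(z)}\,\big(\mathbf 1_N(y)e_z+\mathbf 1_N(z)e_y\big).$$

The sum is over unordered pairs of distinct elements. The sign products have mean zero, and those of different pairs are uncorrelated. Two elements of $Y_j$ share a bucket with probability $1/\eta_j$, and elements of different machines never do. Thus $\tilde\mu(N)$ is unbiased, and

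$$\mathbb E\|\tilde\mu(N)-\mu(N)\|^2\le\frac2{w(N)^2}\sum_j\frac{w(N\cap Y_j)}{\eta_j}\sum_{z\in Y_j}w(z)\,\mathbb E\|e_z\|^2\le\frac{2E_i}{w(N)}.\tag{10}$$

Take $N=N(y)$. Unbiasedness, (8) and (10) give

$$\mathbb E\|y-g_{i+1}(y)\|^2\le\tau(y)(2\Lambda+16E_i).$$

By (9), for $\epsilon\le1/32$,

$$E_{i+1}\le\epsilon(2\Lambda+16E_i)\le2\epsilon\Lambda+E_i/2.$$

Since $\|y\|^2\le nd\Delta^2\tau(y)$, we have $E_0\le nd\Delta^2$. Hence $E_I\le4\epsilon\Lambda+\epsilon/(10^4k)$.

Now apply (10) to each cluster $Q_l$ and use Markov's inequality. With probability at least $0.99$,

$$\sum_lw(Q_l)\|\tilde\mu(Q_l)-\mu(Q_l)\|^2\le200kE_I\le O(\epsilon)V+\epsilon/50.$$

If $V>0$, some cluster contains two distinct integer points, each of weight at least $1$. Then $V\ge1/2$, and the right side is $O(\epsilon)V$. If $V=0$, then $V'=0$, and each $\mu(Q_l)$ is an integer point at distance less than $1/2$ from its estimate. Rounding recovers it exactly.

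Projection onto the cube does not increase the errors. In both cases, $\mathsf{cost}(Y,T)\le(1+O(\epsilon))V$. Property 1 and (7) complete the proof. ∎

### A.4 Proof of Theorem 4.1

With probability at least $0.97$, (2) and the conclusions of Lemmas 6.1 and 6.2 all hold. In the forwarding mode, the output centers and the optimal centers both lie in $[1,\Delta]^d$. Property 1 then gives a factor of $(1+O(\epsilon))\beta$. In the mixing mode, Lemma 6.3 gives the same factor, with an additional failure probability of $0.01$. Rescaling $\epsilon$ proves the first claim.

For the communication, note that $\mathbb E|Y|\le4A\,\mathbb E\sum_x\hat\tau(x)$. By Lemma 6.1, the forwarding mode uses

$$\tilde O\big(kq_1+d(k+km/q_1^{r-1})\big)=\tilde O(G)$$

bits, since $q_1^r=md$.

In the mixing mode, the point trials, fingerprints, weights, buckets and signs cost

$$\tilde O\big(kq_1+k+km/q_1^{r-1}\big)=\tilde O(km^{1/r}).$$

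The share trials and the bucket sums cost

$$\tilde O\big(kq_2/s+d(ms+k+km/q_2^{r-1})\big).$$

Each of $kq_2/s$, $mds$ and $kmd/q_2^{r-1}$ equals $H$. The total is therefore $\tilde O(kd+km^{1/r}+H)$. By (1), the mode chosen in step 1 uses $\tilde O(F)$ bits.

Each broadcast contains at most $K=\tilde O(k)$ keys for each of $O(L^3)$ trials. The claim about running time follows from the description of the algorithm. ∎

### A.5 Proof of Lemma 7.3

We may assume that $0<\delta\le1$. For $\delta>1$ the claims are trivial. The proof works with any positive upper bound in place of $\mathcal I$, so the case $\delta=0$ follows by taking a limit. Put $\theta=\mathcal I/\delta$, so that $\sqrt{\theta/q}=\delta/r$.

Let $h^2(P,Q)=\sum_v(\sqrt{P(v)}-\sqrt{Q(v)})^2$ be the squared Hellinger distance. It is jointly convex and subadditive over products. Also, total variation distance is at most $h$, and Kullback–Leibler divergence is at least $h^2$.

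Given the bits, the probability of a history $\pi$ factors as $\prod_ja_j^{u_j}(\pi)$. Let $\gamma_j=a_j^1(\pi)/a_j^0(\pi)\in[0,\infty]$. For $\omega>0$, under $P_\omega$ and given $\pi$, the players' bits and private coins remain independent across players, and $u_j$ has odds $\omega\gamma_j$.

Let $M_j^0$ and $M_j^1$ be the laws of player $j$'s next message given $\pi$ and its bit. If one of them is undefined, set it equal to the other. Write $h_j^2=h^2(M_j^0,M_j^1)$.

Call the history before round $i$ *safe* if

$$\text{(A)}\quad\omega_i\gamma_j\le1\ \text{ for all }j,\qquad\qquad\text{(B)}\quad\omega_i\sum_j\gamma_jh_j^2\le\theta.$$

Let $\nu$ be the first $i\in[r]$ for which this history is unsafe, or $\infty$ if there is none.

**Step 1: safe rounds do not detect smaller densities.** We claim that $P_{\omega_{i+1}}$ and $P_0$ can be coupled so that, except with probability $2\delta/r$, they agree in the first $\min\{i,\nu-1\}$ rounds.

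Consider a common safe history before a round $l\le i$. Under $P_0$, player $j$'s message has law $M_j^0$. Under $P_{\omega_{i+1}}$, its law is a mixture of $M_j^0$ and $M_j^1$, with weight at most $\omega_{i+1}\gamma_j$ on the latter. By convexity and subadditivity, the squared Hellinger distance between the two laws of the round is at most

$$\omega_{i+1}\sum_j\gamma_jh_j^2\le\theta q^{l-i-1}.$$

Couple the rounds maximally, one at a time. Since $q\ge4$, the failure probability is at most

$$\sum_{l\le i}\sqrt{\theta q^{l-i-1}}\le2\sqrt{\theta/q}=2\delta/r.$$

The same coupling exists if one player's bit is fixed to $1$ in both executions. That player then has the same message law in both, and the calculation for the other players is unchanged.

**Step 2: unsafe histories are rare at the matching density.** We claim that

$$P_{\omega_i}[\nu=i]\le4\mathcal I_i/\theta+8\theta/q.\tag{11}$$

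Suppose first that (A) holds and (B) fails before round $i$. The posterior probability $p_j$ of $u_j=1$ satisfies $\omega_i\gamma_j/2\le p_j\le1/2$. Let $\bar M_j=p_jM_j^1+(1-p_j)M_j^0$. The information that player $j$'s next message gives about $u_j$ is

$$p_j\,\mathrm{KL}(M_j^1\|\bar M_j)+(1-p_j)\,\mathrm{KL}(M_j^0\|\bar M_j)\ge p_j\big(h^2(M_j^1,\bar M_j)+h^2(M_j^0,\bar M_j)\big)\ge p_jh_j^2/2.$$

These quantities add over the players, by conditional independence. Given such a history, round $i$ thus reveals more than $\theta/4$ nats. By the chain rule and Markov's inequality, these histories have probability at most $4\mathcal I_i/\theta$.

Condition (A) always holds for $i=1$. For $i>1$, consider a safe history before round $i-1$. Under $P_{\omega_i}$, the posterior odds at this history are $o_j=\omega_i\gamma_j\le1/q\le1/4$. Condition (A) fails after this round only if some player $j$ sends a message in the set

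$$\mathcal E_j=\{v:o_jM_j^1(v)>M_j^0(v)\}.$$

On this set $M_j^0(v)<M_j^1(v)/4$, so $M_j^1(\mathcal E_j)\le4h_j^2$. The probability that player $j$ sends such a message is at most

$$o_jM_j^1(\mathcal E_j)+M_j^0(\mathcal E_j)\le2o_jM_j^1(\mathcal E_j)\le8o_jh_j^2.$$

By (B) for round $i-1$, the sum over $j$ is at most $8\theta/q$. This proves (11).

**Step 3: conclusion.** Step 1, with $i-1$ in place of $i$, gives $P_0[\nu=i]\le P_{\omega_i}[\nu=i]+2\delta/r$. Summing over $i$ and using (11),

$$P_0[\nu\le r]\le4\delta+8\delta^2/r+2\delta\le14\delta.$$

Step 1 with $i=r$ now proves part 1 of the lemma.

Step 1 with $i=r-1$ gives $P_{\omega_r}[\nu<r]\le16\delta$. Let $Z=\sum_ju_j$. The average over $j$ of the laws $P_{\omega_r}[\,\cdot\mid u_j=1]$ has density $Z/\mathbb EZ$ with respect to $P_{\omega_r}$. If $m\omega_r\ge2$, then $\mathbb EZ\ge1$, so this density has second moment at most $2$. By the Cauchy–Schwarz inequality,

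$$\frac1m\sum_jP_{\omega_r}[\nu<r\mid u_j=1]\le\sqrt{32\delta}.$$

Finally, use the coupling of Step 1 with $u_j$ fixed to $1$. The average distance in part 2 is at most $\sqrt{32\delta}+2\delta\le8\sqrt\delta$. ∎

### A.6 Proofs of Theorems 7.1 and 7.2

Consider a protocol with communication $B$. We treat the coordinator's coins as public. The broadcasts and the output are then functions of the public coins and of the machines' messages, which we denote by $\Pi$.

**The points.** For $i\in[k]$ and $d\ge2$, let

$$\mathcal Z_i=\{(v,v^2):v\in\mathbb Z,\ 64k(i-1)<v\le64ki\}\times\{1,2\}^{d-2}.$$

For $d=1$, let $\mathcal Z_i=\{32k(i-1)+1,\dots,32ki\}$. These are disjoint subsets of $[\Delta]^d$, each of size $16k2^d$. Draw $z_i\in\mathcal Z_i$ uniformly and independently.

Fix an integer $s\in[k]$. Form $\kappa=\lfloor k/s\rfloor$ disjoint *bundles*, each consisting of $s$ consecutive points $z_i$. Every machine will hold a collection of whole bundles, chosen independently of the values $z_i$. Such an input has at most $mk$ points, and $\mathsf{opt}=0$. A successful output therefore contains every bundle that some machine holds.

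**Lemma A.4.** *Call a machine loud if it sends more than $sd/\log_2(2r+1)$ bits in total. If machine $j$ is the only holder of a given bundle, then it is loud with probability at least $0.6$. If no machine holds the bundle, then the output contains it with probability at most $1/16$.*

*Proof.* Fix all coins, the assignment of bundles to machines, and the values of the other bundles. An output contains at most $k^s$ of the $(16k2^d)^s$ possible values of the bundle. If nobody holds the bundle, the output is fixed, which gives the second claim.

If $j$ is the only holder, the output is determined by $j$'s messages. Describe each bit that $j$ sends by its round and value, and pad the description with blanks. This shows that a machine that is not loud has at most $2^{sd}$ possible message sequences. Hence the probability that the protocol succeeds and $j$ is not loud is at most $16^{-s}$. The first claim follows, since $2/3-1/16>0.6$. ∎

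Applying the lemma with $s=k$ and a single holder gives

$$B\ge0.6\,kd/\log_2(2r+1).\tag{12}$$

**The hard distribution.** Return to an arbitrary $s\in[k]$, and put

$$\bar{\mathcal I}=r(B+1)\ln(2mr+1)/\kappa,\qquad q=10^{18}r^2\bar{\mathcal I},\qquad\omega_i=q^{1-i}.$$

Let $\Gamma$ be a sufficiently large fixed polynomial in $r$ and $\log(2m)$. By (12) and $k/(2s)\le\kappa\le k$,

$$4\le q\le\Gamma Bs/k.\tag{13}$$

Give each bundle an independent uniform *level* in $[r]$. Each machine holds a bundle of level $i$ independently with odds $\omega_i$. Let $u^t\in\{0,1\}^m$ indicate the holders of bundle $t$. Let $W$ consist of the public coins, the points and the levels, and let $W_t$ be $W$ without the level of bundle $t$.

Encode $\Pi$ by listing the sender, round and value of each bit, followed by an end marker. This shows that its entropy is at most $(B+1)\ln(2mr+1)$. The vectors $u^t$ are independent given $W$, so

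$$\sum_{t=1}^\kappa\mathrm I(\Pi;u^t\mid W)\le(B+1)\ln(2mr+1).\tag{14}$$

For fixed $t$ and $W_t$, the protocol is a one-bit protocol with input $u^t$. The machines' other holdings are independent across machines, and they serve as private coins. The level of $t$ is uniform, so the quantity $\mathcal I$ of this one-bit protocol has expectation $r\cdot\mathrm I(\Pi;u^t\mid W)$ over $W_t$.

By (14), the average of $\mathcal I$ over $t$ and $W_t$ is at most $\bar{\mathcal I}$. By Jensen's inequality and the choice of $q$, both bounds of Lemma 7.3 are at most $0.01$ on average over $t$ and $W_t$.

*Proof of Theorem 7.1.* Inequality (12) gives the term $kd$.

For the second term, suppose that $m\omega_{r+1}>8$. If bundle $t$ is held with odds $\omega_{r+1}$, then it has a holder with probability at least $1-e^{-4}$. The output then contains it with probability more than $0.64$. With odds $0$, this probability is at most $1/16$, by Lemma A.4. The event is determined by $W_t$ and $\Pi$, so this contradicts part 1 of Lemma 7.3. Hence $q^r\ge m/8$. Taking $s=1$ in (13) gives $B=\tilde\Omega(km^{1/r})$.

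For the third term, we show that for every $s\in[k]$,

$$\Gamma B\ge\min\{mds,\ kmd/q^{r-1}\}.\tag{15}$$

If $m\omega_r<2$, then $kmd/q^{r-1}<2kd$, and (15) follows from (12). Assume therefore that $m\omega_r\ge2$.

Compare the two executions in part 2 of Lemma 7.3. Given $W_t$ and the first $r-1$ rounds, the last message of machine $j$ has the same law in both, because $u_j^t=1$ in both. So the bound on total variation distance also covers that message. By Lemma A.4, under the hard distribution,

$$\frac1{\kappa m}\sum_{t,j}\mathbb P[\,j\text{ is loud}\mid t\text{ has level }r\text{ and }j\text{ holds }t\,]\ge0.6-0.01>\frac12.\tag{16}$$

Let $N_j$ be the number of level-$r$ bundles held by machine $j$. It is binomial, with mean

$$\bar N=\frac{\kappa\,\omega_r}{r(1+\omega_r)}\ge\frac k{4rs\,q^{r-1}}.$$

Inequality (16) gives $\sum_j\mathbb E[N_j\mathbf 1_{j\text{ is loud}}]\ge m\bar N/2$. Also, $\mathbb EN_j^2\le\bar N+\bar N^2$. By the Cauchy–Schwarz inequality, the expected number of loud machines is at least

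$$\frac{(m\bar N/2)^2}{m(\bar N+\bar N^2)}\ge\frac m8\min\{1,\bar N\}.$$

Each loud machine sends more than $sd/\log_2(2r+1)$ bits. This proves (15).

If $\Gamma B\ge kmd/q^{r-1}$, then (13) gives $(\Gamma Bs/k)^r\ge mds$. Thus (15) implies

$$\Gamma B\ge\min\left\{mds,\ \frac ks(mds)^{1/r}\right\}\quad\text{for every }s\in[k].$$

If $H\le md$, take $s=1$. By (1), the right side equals $k(md)^{1/r}$.

If $H>md$, take $s=\lfloor H/(md)\rfloor$. The first expression is at least $H/2$. The second is nonincreasing in $s$ and equals $H$ at $s=H/(md)$, so it is at least $H$. In both cases we obtain the third term of $F$. ∎

*Proof of Theorem 7.2.* For $d=1$ we have $G\le F$, and Theorem 7.1 applies. Let $d\ge2$, and use the hard distribution with $s=1$.

The first two coordinates of $z_1,\dots,z_k$ are distinct points of a parabola. Hence no $z_t$ lies in the convex hull of the others. A sole holder of $z_t$ must therefore forward it with probability at least $2/3$.

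Suppose that $m\omega_r\ge2$. The argument for (16) applies with the event "$j$ forwards $z_t$" in place of "$j$ is loud". It shows that at least $m\bar N/2$ points are forwarded in expectation. Each costs at least $d$ bits, so

$$\Gamma B\ge kmd/q^{r-1}.$$

If $m\omega_r<2$, the same inequality follows from (12). Combining it with (13) gives $(\Gamma B/k)^r\ge md$, that is, $B=\tilde\Omega(k(md)^{1/r})$. Together with (12), this proves that $B=\tilde\Omega(G)$. ∎
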